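\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nE}[1]{\|#1\|_{\mathcal{E}}}
\DeclareMathOperator{\inte}{int}

\title{A Convex Inverse Stability Region for Lossless Power Grids, and When It Is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse stability problem asks which operating points a power grid reaches from one given initial state. For the lossless structure-preserving model, Vu, Nguyen, Megretski, Slotine and Turitsyn gave an ellipsoidal inner estimate. We construct a larger region and show when it cannot be enlarged. For each initial state with line angles below $90^\circ$, we define a convex set of power injections under which no line angle reaches $180^\circ$ and the state converges to an equilibrium. The limit is the intended operating point whenever that point has line angles at most $\gamma_*$, an explicit constant between $79^\circ$ and $80^\circ$. If the initial line angles are at most $\gamma_*$, the set is exact in the following sense. An injection belongs to it if and only if $180^\circ$ is avoided for every symmetric positive definite damping matrix and every initial velocity with the given kinetic energy. The set then equals the set certified by energy barriers within the $180^\circ$ limit, is described by an equal-area criterion on rays, and can be tested to any fixed accuracy with polynomially many one-dimensional searches on any network. For larger initial angles, the set certified by energy barriers can be nonconvex, so $\gamma_*$ is sharp. We give applications to (i) robust stability assessment, (ii) stability-constrained optimal power flow, and (iii) corrective redispatch.
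\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ind} and solar plants move the operating point of a grid over a wide range. An operator therefore needs to know the whole set of power injections under which a disturbed state recovers, and needs that set in a form suitable for optimization.

Regions of secure operating conditions go back to Kaye and Wu \cite{KW}. Vu, Nguyen, Megretski, Slotine and Turitsyn \cite{Vu} posed the \emph{inverse stability problem}: fix the initial state $\delta_0$ and find the equilibrium points (EPs) that attract it. Their main theorem certifies the EPs in an ellipsoid around $\delta_0$, subject to a bound on the line angles. It rests on quadratic estimates of the energy on the polytope $\cP$ where all line angles are at most $\pi/2$.

Sharper tests are known for one injection at a time. Backhaus et al.\ \cite{Back} and, recently, Chertkov \cite{Ch} use convex programs to evaluate the energy test on $\cP$ without such estimates. The closest unstable equilibrium point (UEP) method \cite{Chiang} goes beyond $\cP$, but requires a search among the saddles of a nonconvex potential. The Lyapunov function families of \cite{LFF,Geo} also go beyond $\cP$, using the damping coefficients and a known EP. Convex Lyapunov functions enter optimal power flow (OPF) in \cite{LT}. To our knowledge, the set of injections certified by the full energy method has not been shown to be convex, nor to be computable to arbitrary accuracy on meshed networks.

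In this paper, we build one barrier surface that depends on $\delta_0$ but not on the injections. Each of its points imposes a linear inequality on the injections. The resulting convex set contains, in its interior, every injection certified in \cite{Vu} and every injection that passes the exact test on $\cP$ (Theorem~\ref{th1}). When the initial line angles are at most $\gamma_*\in[79^\circ,80^\circ)$, no energy barrier within the same angle limit certifies more. Moreover, every injection outside the set violates that limit for some damping matrix and some initial velocity of the same kinetic energy (Theorem~\ref{th2}). In this range, membership has a polynomial-time approximation scheme (Theorem~\ref{th3}).

Searching along rays is an old idea. It underlies the potential energy boundary surface method \cite{APV,CWV}, which is a heuristic in general, and the Nehari description of mountain pass levels \cite{SW}. The new ingredient is a sharp scalar inequality that makes rays sufficient on every network. Theorem~\ref{th3} borrows the energy-increment argument of Frieze and Kannan \cite{FK}.

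We revisit the three applications proposed in \cite{Vu}.
\begin{itemize}
\item[]{\bf Robust stability assessment:} A polytope of injections needs to be checked only at its vertices. For initial angles at most $\gamma_*$, interval uncertainty in the couplings has an exact formula.
\item[]{\bf Stability-constrained OPF:} The stability constraint is convex in the injections. For initial angles at most $\gamma_*$, it has a closed form on radial networks and a closed-form convex restriction on meshed ones.
\item[]{\bf Corrective redispatch:} From a steady state in the interior of $\cP$, a certified redispatch remains safe when it is applied along any smooth monotone ramp.
\end{itemize}

\section{Inverse stability problem for lossless grids}

We use the structure-preserving model \cite{BH} on a connected graph $(\mathcal N,\cE)$, with generator buses $\cG\neq\emptyset$ and load buses $\cL$. Let $\theta$ be the vector of bus angles. For an oriented line $e=(k,j)$, write $\theta_e=\theta_k-\theta_j=b_e^\top\theta$, and put $\nE{\theta}=\max_e|\theta_e|$. Angles are not reduced modulo $2\pi$. Angle vectors that differ by a uniform shift are identified. Injection vectors $p$ are balanced, $\mathbf 1^\top p=0$, and interiors are taken within this subspace. Given couplings $a_e>0$, let
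\[
U(\theta)=\sum_e a_e(1-\cos\theta_e),\qquad U_p(\theta)=U(\theta)-p^\top\theta .
\]
The dynamics is
\begin{equation}\label{model}
M\ddot\theta+D\dot\theta+\nabla U_p(\theta)=0,
\end{equation}
where $M$ is diagonal, with $m_k>0$ on $\cG$ and $m_k=0$ on $\cL$. The model of \cite{Vu} has a positive diagonal $D$. We allow any symmetric positive definite $D$, and call it a \emph{damping matrix}. The load rows can be solved for $\dot\theta_\cL$, so \eqref{model} is a globally Lipschitz system in the state $(\theta,\omega)$, where $\omega=\dot\theta_\cG$. An EP is a solution of $\nabla U(\theta^*)=p$.

Let $\Pi_\beta=\{\nE{\theta}\le\beta\}$, $\cP=\Pi_{\pi/2}$ and $\Lambda=\Pi_\lambda$, where $0<\lambda<\pi/2$. Throughout, the initial state $\delta_0=(\theta_0,\omega_0)$ has $\theta_0\in\inte\cP$. (The region of \cite{Vu} is empty for $\theta_0\in\partial\cP$.) We write $x_e$ for its line angles and $K_0$ for its kinetic energy.

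Fix an angle limit $\beta\in(\pi/2,\pi]$. A trajectory is \emph{secure} if $\nE{\theta(t)}<\beta$ for all $t\ge0$. For $\beta=\pi$, this means that no line slips a pole. The certificate of \cite{Vu} does not involve $D$, and involves $\omega_0$ only through $K_0$. We ask for the best answer with these two features.

\begin{itemize}
\item {\bf Exact Inverse Stability Problem:} \emph{Given $\theta_0$ and $K_0$, find all $\theta^*\in\Lambda$ such that, with $p=\nabla U(\theta^*)$, the trajectory is secure and converges to $\theta^*$ for every damping matrix and every $\omega_0$ of kinetic energy $K_0$.}
\end{itemize}

\section{Energy barriers and the convex certificate}

\subsection{Stability assessment by energy barriers}

The energy $H=\frac12\sum_{k\in\cG}m_k\omega_k^2+U_p(\theta)$ satisfies
\begin{equation}\label{diss}
\dot H=-\dot\theta^\top D\dot\theta,\qquad H(0)=H_0:=K_0+U_p(\theta_0).
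\end{equation}
A \emph{barrier} for $p$ is an open set $\cO$ such that
\[
\theta_0\in\cO\subset\inte\Pi_\beta\quad\text{and}\quad U_p\ge H_0\ \text{ on }\partial\cO .
\]
The following fact is standard.

\begin{lemma}\label{lem1}
If $\cO$ is a barrier for $p$, then for every damping matrix $\theta(t)$ stays in $\cO$ and converges to an EP in $\cO$, and $\omega(t)\to0$.
\end{lemma}

Define the line energy
\begin{align*}
w(x,u)&=\cos u-\cos x+(u-x)\sin u\\
&=\int_x^u(\xi-x)\cos\xi\,d\xi ,
\end{align*}
and let
\begin{equation}\label{E}
E(\delta_0,\theta)=K_0+\sum_e a_e\,w(x_e,\theta_e).
\end{equation}
This is the energy function of \cite{Vu}, with $\theta$ in the role of the EP. If $p=\nabla U(\theta^*)$, then $E(\delta_0,\theta^*)=H_0-U_p(\theta^*)$. Put $E_{\min}(\theta^*)=\min_{\partial\cP}U_p-U_p(\theta^*)$. Then $\inte\cP$ is a barrier exactly when
\begin{equation}\label{old}
E(\delta_0,\theta^*)\le E_{\min}(\theta^*).
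\end{equation}
This is the test evaluated in \cite{Back,Ch}. The proof of \cite[Theorem 1]{Vu} consists of showing that \eqref{old} holds on the region $\mathcal A(\delta_0)\subset\Lambda$ defined there, for all admissible couplings. The closest UEP method takes for $\cO$ a component of a sublevel set of $U_p$, which is a barrier when it lies within the angle limit.

\subsection{Convex inverse stability certificate}

A \emph{direction} is a vector $v$ with $\nE v>0$. Let $T(v)$ be the largest $r$ with $\theta_0+rv\in\Pi_\beta$, and consider the slope
\[
\sigma_v(r)=\frac{U(\theta_0+rv)-U(\theta_0)-K_0}{r},\qquad r>0 .
\]
Direct calculation gives
\begin{align}
U_p(\theta_0+rv)-H_0&=r\,[\sigma_v(r)-p^\top v],\label{id1}\\
r^2\sigma_v'(r)&=E(\delta_0,\theta_0+rv).\label{id2}
\end{align}
By \eqref{id1}, the best place for a barrier on this ray is where $\sigma_v$ is largest, whatever $p$ may be. By \eqref{id2}, $\sigma_v$ increases as long as $E(\delta_0,\cdot)$ is positive. We therefore define
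\[
\cS=\{\theta\in\inte\Pi_\beta:\ E(\delta_0,\cdot)>0\text{ on }(\theta_0,\theta]\},
\]
where $(\theta_0,\theta]$ is the half-open segment, and
\begin{multline}\label{C}
\cC=\{p:\ p^\top(\theta-\theta_0)\le U(\theta)-U(\theta_0)-K_0\\
\text{for all }\theta\in\partial\cS\}.
\end{multline}
As an intersection of half-spaces, $\cC$ is closed and convex. It can be empty when $K_0$ is large.

One constant governs the results. For $\cos u\ne0$, let
\begin{equation}\label{rho}
\rho(x,u)=\frac1{\cos u}\int_0^1 2s\cos\big((1-s)x+su\big)\,ds ,
\end{equation}
so that $w(x,u)=\frac12\rho(x,u)(u-x)^2\cos u$. Let $\gamma_*$ be the supremum of the $\gamma\in(0,\pi/2)$ for which
\begin{equation}\label{gamma}
\rho(\gamma,u)\ge\rho(\gamma,\pi)\quad\text{for all }u\in[0,\gamma].
\end{equation}
Lemma~\ref{lem2} in the Appendix shows that $79^\circ\le\gamma_*<80^\circ$.

\begin{theorem}\label{th1}
Let $\theta_0\in\inte\cP$ and $\beta\in(\pi/2,\pi]$.
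\begin{itemize}
\item[(a)] If $p\in\cC$, then for every damping matrix the trajectory is secure and converges to an EP.
\item[(b)] Suppose also that $p=\nabla U(\theta^*)$ with $\theta^*\in\Lambda$, and that $\lambda\le\gamma_*$ or $\beta\le\pi-\lambda$. Then the limit is $\theta^*$.
\item[(c)] If $\theta^*\in\Lambda$ satisfies \eqref{old}, in particular if $\theta^*\in\mathcal A(\delta_0)$, then $\nabla U(\theta^*)\in\inte\cC$.
\end{itemize}
\end{theorem}

\emph{Proof:} See Appendix \ref{pf1}. $\square$

The new inverse stability region is thus
\[
\mathcal A^\sharp(\delta_0)=\{\theta^*\in\Lambda:\ \nabla U(\theta^*)\in\cC\}.
\]
The choice $\beta=\pi-\lambda$ is allowed for every $\lambda<\pi/2$, so Theorem~\ref{th1} extends \cite[Theorem 1]{Vu} under the same hypotheses.

\subsection{Exactness of the certificate}

Let $h(v)=\max_{0<r\le T(v)}\sigma_v(r)$. The maximum exists because $\sigma_v$ increases while the ray is in $\cP$. The following is our main result.

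\begin{theorem}\label{th2}
Let $\nE{\theta_0}\le\gamma_*$ and $\beta\in(\pi/2,\pi]$. For any connected network and any $M$ as in \eqref{model}, the following are equivalent.
\begin{itemize}
\item[(i)] $p\in\cC$.
\item[(ii)] $p^\top v\le h(v)$ for every direction $v$. That is, for each $v$ there is an $r\in(0,T(v)]$ with
\begin{equation}\label{eac}
K_0+r\,p^\top v\le\sum_e a_e[\cos x_e-\cos(x_e+rv_e)].
\end{equation}
\item[(iii)] There is a barrier for $p$.
\item[(iv)] The trajectory is secure for every damping matrix and every $\omega_0$ of kinetic energy $K_0$.
\end{itemize}
The constant $\gamma_*$ is sharp. For $\beta=\pi$ and each $\gamma\in(\gamma_*,\pi/2)$, there is a three-bus path with $\nE{\theta_0}=\gamma$ and $K_0=0$ on which the injections satisfying (iii) form a nonconvex set.
\end{theorem}

\emph{Proof:} See Appendices \ref{pf2} and \ref{pfsharp}. $\square$

Condition \eqref{eac} is the equal-area criterion for motion along $v$. By Theorems \ref{th1} and \ref{th2}, $\mathcal A^\sharp(\delta_0)$ solves the Exact Inverse Stability Problem whenever $\nE{\theta_0}\le\gamma_*$ and $\lambda\le\gamma_*$.

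\begin{remark}
Sufficiency holds for the diagonal damping of \cite{Vu}. The proof that (iv) implies (ii) keeps the given inertias and loads, but uses a non-diagonal $D$. For one known diagonal $D$, the true region may be larger than $\cC$. Methods that use $D$, such as \cite{LFF,Geo}, or that let angles pass $\beta$, may certify injections outside $\cC$. Convexity is claimed in the injections, not in the EPs. If $p\in\cC$ has no EP as in Theorem~\ref{th1}(b), we prove security and convergence but do not identify the limit.
\end{remark}

The next result quantifies the gain over \eqref{old}. For $|\alpha|\le\pi/2$, put
\[
\Delta(\alpha)=w(\pi-|\alpha|,|\alpha|)=2\cos\alpha-(\pi-2|\alpha|)\sin|\alpha| .
\]

\begin{proposition}\label{prop}
Let $\theta_0\in\inte\cP$ and $\beta=\pi$. Each of the following conditions gives a barrier for $p$, and hence gives $p\in\cC$ if $\nE{\theta_0}\le\gamma_*$.
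\begin{itemize}
\item[(a)] $p=\nabla U(\theta^*)$ with $\theta^*\in\Lambda$, and
\[
E(\delta_0,\theta^*)\le\tau E_{\min}(\theta^*),\qquad \tau=\frac{\pi+\lambda}{\pi/2+\lambda}>\frac32 .
\]
\item[(b)] $p=\sum_e f_eb_e$ for some flows $|f_e|\le a_e$ such that, with $\alpha_e=\arcsin(f_e/a_e)$,
\begin{equation}\label{flow}
K_0+\sum_e a_e\,w(x_e,\alpha_e)\le\min_e a_e\Delta(\alpha_e).
\end{equation}
\end{itemize}
On a tree, (b) is also necessary for a barrier. On any network with $\nE{\theta_0}\le\gamma_*$, the flows satisfying \eqref{flow} form a convex set.
\end{proposition}

\emph{Proof:} See Appendix \ref{pfprop}. $\square$

Part (a) raises the critical energy of \cite{Ch} by more than half on every network, at no extra computational cost. Since $\Delta(\alpha)=2w(\pi/2,|\alpha|)$, condition \eqref{flow} on a tree reads $E(\delta_0,\theta^*)\le2E_{\min}(\theta^*)$.

As a check, take one line with $a=1$, $x=0$ and $\beta=\pi$. For $K_0=0$, the largest certified transfer is about $0.51$ in \cite{Vu} (with the best $\lambda$), $0.64$ by \eqref{old}, and $0.72$ in $\cC$. For $K_0=1$, the region of \cite{Vu} is empty, \eqref{old} certifies only zero transfer, and $\cC$ certifies up to about $0.34$.

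\subsection{Testing membership on meshed networks}

Let $L=\nabla^2U(\theta_0)$, $\|v\|_L=(v^\top Lv)^{1/2}$ and $\|q\|_*=(q^\top L^\dagger q)^{1/2}$. Multiplying $a$, $p$ and $K_0$ by one constant only rescales $\cC$. We choose units in which the largest effective resistance across a line is one:
\begin{equation}\label{units}
\max_e b_e^\top L^\dagger b_e=1 .
\end{equation}

\begin{theorem}\label{th3}
Assume $\nE{\theta_0}\le\gamma_*$ and \eqref{units}. Given $p$ and $\varepsilon\in(0,1/2)$, one can list $(|\cE|/\varepsilon)^{O(1/\varepsilon^2)}$ directions such that the test
\begin{equation}\label{test}
h(v)-p^\top v\ge\varepsilon\|v\|_L\quad\text{for all listed }v
\end{equation}
has two properties. If $p$ passes, then $p\in\cC$. If $\cC$ contains the closed $\|\cdot\|_*$-ball of radius $\varepsilon$ about $p$, then $p$ passes. The implied constant is absolute.
\end{theorem}

\emph{Proof:} See Appendix \ref{pf3}. $\square$

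Each $h(v)$ is found by bisection on the sign of \eqref{id2}, which changes at most once (Lemma~\ref{lem3}). The proof also shows that $\cC$ lies in the ball of radius $24\pi$ about $\nabla U(\theta_0)$, and contains the ball of radius $1/18$ if $K_0=0$. For states at rest, $\varepsilon$ is therefore a relative accuracy. The exponent is large, and we offer Theorem~\ref{th3} as a complexity result. Proposition~\ref{prop} gives the inexpensive tests.

\section{Applications of the convex certificate}

\subsection{Robust stability assessment}

Fix $\delta_0$ and let the injections range over a polytope. If its vertices lie in $\cC$, then Theorem~\ref{th1} applies to all of it. When $\nE{\theta_0}\le\gamma_*$, each vertex may be certified by a different barrier. Uncertain couplings can also be handled exactly.

\begin{corollary}\label{cor1}
Let $\nE{\theta_0}\le\gamma_*$ and $0<\underline a_e\le\bar a_e$. Then $p\in\cC$ for all couplings $a_e\in[\underline a_e,\bar a_e]$ if and only if, for each direction $v$, some $r\in(0,T(v)]$ satisfies
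\[
K_0+r\,p^\top v\le\sum_e\min_{a_e\in\{\underline a_e,\bar a_e\}}a_e[\cos x_e-\cos(x_e+rv_e)].
\]
These injections form a convex set.
\end{corollary}

\emph{Proof:} See Appendix \ref{pfcor}. $\square$

\subsection{Stability-constrained OPF}

Let $\delta_0$ be given, as in \cite{Vu}. For a convex cost $c$ and a convex set $\mathcal F$ of admissible dispatches, the problem
\[
\min c(p)\quad\text{s.t.}\quad p\in\mathcal F\cap\cC
\]
is convex and has no angle variables. Suppose that $\nE{\theta_0}\le\gamma_*$. Then $\cC$ is the weakest constraint that guarantees (iv), and every direction gives a valid cut $p^\top v\le h(v)$. For $\beta=\pi$, replacing $p\in\cC$ by Proposition~\ref{prop}(b) gives an explicit convex restriction, exact on radial networks. Its flows need only satisfy conservation at the buses, not the loop equations.

\subsection{Corrective redispatch}

The emergency control of \cite{Vu} moves the grid through a sequence of steady states by step changes of $p$. Real injections change over a ramp. Since one surface $\partial\cS$ serves all injections, the speed of the ramp does not matter.

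\begin{corollary}\label{cor2}
Let $\theta_0\in\inte\cP$, $K_0=0$, $p_0=\nabla U(\theta_0)$ and $p\in\cC$. Let $\chi$ be $C^1$ and nondecreasing on $[0,\infty)$, positive for $t>0$, and equal to $1$ for large $t$. Then the conclusions of Theorem~\ref{th1}(a),(b) hold under the injections $p_0+\chi(t)(p-p_0)$.
\end{corollary}

\emph{Proof:} See Appendix \ref{pfcor}. $\square$

In the 9-bus example of \cite{Vu}, the move from the first EP to the desired EP uses an intermediate EP. Take $\alpha_e$ to be the line angles of the desired EP, as printed there. Using $w(x,u)\le(u-x)^2/2$, the left side of \eqref{flow} is below $3.2$, while the right side exceeds $4.7$. One redispatch therefore suffices, applied as a step or along any such ramp.

\section{Conclusions}

For lossless grids, we replaced the ellipsoidal inverse stability estimate by a larger region, defined by a convex set of injections. For initial line angles up to $\gamma_*$, this set is exactly what energy barriers can certify within the angle limit. It is also exactly what remains secure when the damping matrix and the direction of the initial velocity are unknown. Beyond $\gamma_*$ the set is still a valid certificate, but it need not be maximal. We leave open the exact region for diagonal damping alone, and whether membership can be tested in time polynomial in $1/\varepsilon$ as well.

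\section{Appendix: Proofs}

Below, $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Two lemmas on rays}

\begin{lemma}\label{lem2}
We have $79^\circ\le\gamma_*<80^\circ$. With $\kappa=\rho(\gamma_*,\pi)\in(0,1)$,
\begin{equation}\label{key}
w(x,u)\ge\tfrac\kappa2(u-x)^2\cos u\qquad(|x|\le\gamma_*,\ |u|\le\pi).
\end{equation}
\end{lemma}

\emph{Proof:} We have $\rho(\gamma,\pi)=(\sin y/y)^2$ with $y=(\pi-\gamma)/2$, which increases with $\gamma$. By \eqref{rho}, $\rho(\gamma,u)$ decreases with $\gamma$ when $0\le u\le\gamma<\pi/2$. So if \eqref{gamma} holds for one $\gamma$, it holds for all smaller ones. It fails at $80^\circ$, because
\[
\rho(80^\circ,45^\circ)=0.7694\ldots<0.7705\ldots=\rho(80^\circ,\pi).
\]
By continuity it also fails slightly below $80^\circ$, and it holds at $\gamma_*$.

Now take $\gamma=79^\circ$, $\eta=\pi/2-\gamma$, $u\in[0,\gamma)$ and $s=\gamma-u$. Then $w(\gamma,u)=\cos u\,(1-\cos s)-\sin u\,(s-\sin s)$, so
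\[
\rho(\gamma,u)\ge1-\frac{s^2}{12}-\frac s3\cot(s+\eta).
\]
The bound $\cot y\le1/y-y/3-y^3/45$ on $(0,\pi)$ gives $3(1-\rho)\le1-F(s)$, where
\[
F(s)=\frac{\eta}{s+\eta}+\frac{s^2}{12}+\frac{s\eta}3+\frac{s^4}{45}.
\]
This function is convex, with $F(0.74)>0.305$ and $0<F'(0.74)<0.003$. Hence $F>0.3$ on $[0,\infty)$, and
\[
\rho(\gamma,u)>23/30>0.7664\ldots=\rho(\gamma,\pi).
\]
Thus $\gamma_*\ge79^\circ$.

Let $I(x,u)$ be the integral in \eqref{rho}. Inequality \eqref{key} follows from $I(x,u)\ge\kappa\cos u$. By symmetry assume $u\ge0$. The cosine is even and decreases on $[0,\pi]$, so $I(x,u)\ge I(\gamma_*,u)$, and we may take $x=\gamma_*$. For $u\le\gamma_*$ the claim is \eqref{gamma}. For $\gamma_*\le u\le\pi/2$ we have $I\ge\cos u\ge\kappa\cos u$. On $[\pi/2,\pi]$, let $J(u)=w(x,u)-\frac\kappa2(u-x)^2\cos u$. Then
\[
J'(u)=(u-x)\sin u\,\big[(1-\kappa)\cot u+\tfrac\kappa2(u-x)\big].
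\]
The bracket is concave on $[\pi/2,\pi)$ and positive at $\pi/2$. So $J$ first increases and then decreases. Since $J(\pi/2)>0$ and $J(\pi)=0$, we get $J\ge0$. $\square$

\begin{lemma}\label{lem3}
Let $\nE z\le\gamma_*$, $k\ge0$ and $\phi(r)=U_p(z+rv)$. Put
\[
N(r)=r^2\frac{d}{dr}\,\frac{\phi(r)-\phi(0)-k}{r}.
\]
Then $r^{-2/\kappa}N(r)$ is nonincreasing for $r>0$ as long as $z+rv\in\Pi_\pi$. In particular, once $N\le0$, it remains so.
\end{lemma}

\emph{Proof:} As in \eqref{id2}, $N(r)=k+\sum_ea_ew(z_e,z_e+rv_e)$. Since $\partial_uw=(u-x)\cos u$, inequality \eqref{key} gives
\[
rN'=\sum_ea_e(rv_e)^2\cos(z_e+rv_e)\le\tfrac2\kappa(N-k)\le\tfrac2\kappa N.\ \square
\]

\subsection{Proof of Lemma \ref{lem1}}

If $\theta(t)\in\partial\cO$, then $\theta(t)\ne\theta_0$, so \eqref{diss} gives $U_p(\theta(t))\le H(t)<H_0$. This is impossible. Hence the line angles and $\omega$ stay bounded.

For convergence we follow Haraux and Jendoubi \cite{HJ}. Let $g=\nabla U_p(\theta)$ and $\varrho=|\omega|+|g|$. The load rows of \eqref{model} give $|g_\cL|\le C|\dot\theta|$ and $|\dot\theta|\le C\varrho$. With the generator rows,
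\[
\frac d{dt}\sum_{k\in\cG}m_kg_k\omega_k\le C|\dot\theta|^2-\tfrac12|g|^2 .
\]
For small $\epsilon>0$, the bounded function $V=H+\epsilon\sum_\cG m_kg_k\omega_k$ therefore satisfies $\dot V\le-c\varrho^2$. So $\varrho$ is square integrable. It is also Lipschitz, so $\varrho\to0$. Then $V$ and $U_p$ have a common limit $V_\infty$.

The function $U_p$ is analytic and $\Pi_\beta$ is compact. By the {\L}ojasiewicz inequality, there is $\vartheta\in[1/2,1)$ such that $|U_p-V_\infty|^\vartheta\le C|\nabla U_p|$ at all points of $\Pi_\beta$ where $|U_p-V_\infty|$ is small. Since $|V-U_p|\le C\varrho^2$, we get $(V-V_\infty)^\vartheta\le C\varrho$ for large $t$. Either $V$ reaches $V_\infty$ and the system is at rest, or
\[
-\frac d{dt}(V-V_\infty)^{1-\vartheta}\ge c\varrho\ge c|\dot\theta| .
\]
In both cases $\theta$ converges to an EP $\bar\theta$. If the trajectory is constant, then $\bar\theta=\theta_0$. Otherwise $U_p(\bar\theta)<H_0$, so $\bar\theta\notin\partial\cO$. $\square$

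\subsection{Proof of Theorem \ref{th1}}\label{pf1}

The integral formula for $w$ shows that $E(\delta_0,\cdot)>0$ on $\cP\setminus\{\theta_0\}$. Hence $\cP\subset\cS$. A point $\theta$ lies in $\cS$ exactly when the segment $[\theta_0,\theta]$ misses the closed set
\[
\{y\notin\inte\cP:E(\delta_0,y)\le0\}\cup\{y:\nE y\ge\beta\}.
\]
So $\cS$ is open. By continuity, for $\theta\in\partial\cS$ and $v=\theta-\theta_0$,
\begin{equation}\label{incr}
\sigma_v'\ge0\quad\text{on }(0,1].
\end{equation}

(a) By \eqref{C}, $p\in\cC$ says that $\cS$ is a barrier for $p$. Apply Lemma~\ref{lem1}.

(b) If $\theta_0=\theta^*$ and $K_0=0$, there is nothing to prove. Otherwise, strict convexity of $U_p$ on $\cP$ shows that $U_p(\theta^*)<H_0$ and that the trajectory is not constant. Its limit $\bar\theta\in\cS$ then has $U_p(\bar\theta)<H_0$. Suppose that $v=\bar\theta-\theta^*\neq0$.

If $\beta\le\pi-\lambda$, then $|\bar\theta_e\pm\theta_e^*|<\pi$, and we reach the contradiction
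\begin{align*}
0&=v^\top[\nabla U(\bar\theta)-\nabla U(\theta^*)]\\
&=2\sum_ea_ev_e\sin\frac{v_e}2\cos\frac{\bar\theta_e+\theta^*_e}2>0 .
\end{align*}

If $\lambda\le\gamma_*$, apply Lemma~\ref{lem3} with $z=\theta^*$. Here $\phi'(0)=\phi'(1)=0$, so $N(1)=k+\phi(0)-\phi(1)$. Suppose that $\phi(1)<\phi(0)$, and take $k=0$. Then $N(1)>0$, so $N>0$ on $(0,1]$. The quotient $(\phi(r)-\phi(0))/r$ then increases from $0$, a contradiction.

We may therefore take $k=\phi(1)-\phi(0)\ge0$. Now $N(1)=0$, so the quotient $(\phi(r)-\phi(1))/r$ is nonincreasing for $r\ge1$. Thus $\phi(r)\le\phi(1)<H_0$ from $r=1$ until the ray leaves $\Pi_\pi$. This part of the ray starts in $\cS$ and must meet $\partial\cS$, where $U_p\ge H_0$. This is again a contradiction.

(c) Let $p=\nabla U(\theta^*)$, $\theta\in\partial\cS$ and $v=\theta-\theta_0$. The ray meets $\partial\cP$ at some $r_1<1$. By \eqref{old} and \eqref{id1}, $\sigma_v(r_1)\ge p^\top v$. By \eqref{incr} and $\sigma_v'(r_1)>0$, we get $\sigma_v(1)>p^\top v$. So all inequalities in \eqref{C} are strict. Since $\partial\cS$ is compact, $p\in\inte\cC$. $\square$

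\subsection{Proof of the equivalences in Theorem \ref{th2}}\label{pf2}

We have seen that (i) implies (iii) and (iv). If (iii) holds, every ray meets $\partial\cO$ at some $r\in(0,T(v)]$, and \eqref{id1} gives (ii).

\emph{(ii) implies (i).} Let $\theta\in\partial\cS$ and $v=\theta-\theta_0$. By \eqref{incr}, $\sigma_v$ is nondecreasing on $(0,1]$. If $T(v)>1$, then $\theta\notin\cS$ forces $\sigma_v'(r_1)\le0$ for some $r_1\le1$. Lemma~\ref{lem3}, with $z=\theta_0$ and $k=K_0$, then makes $\sigma_v$ nonincreasing on $[1,T(v)]$. In either case $\sigma_v(1)=h(v)\ge p^\top v$, which is the inequality in \eqref{C}.

\emph{(iv) implies (ii).} Suppose that $\eta=p^\top v-h(v)>0$ for some $v$. After adding a uniform shift to $v$ and rescaling, we may assume $v^\top Mv=1$. Put $\phi(r)=U_p(\theta_0+rv)$. By \eqref{id1}, $\phi(r)\le H_0-\eta r$ on $[0,T(v)]$. Let $\hat r$ solve
\[
\ddot{\hat r}=-\phi'(\hat r),\qquad \hat r(0)=0,\qquad \dot{\hat r}(0)=\sqrt{2K_0}.
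\]
If $K_0=0$, then $\phi'(0)\le-\eta$. So $\hat r$ always starts to increase. While $\hat r\le T(v)$, it satisfies $\frac12\dot{\hat r}^2=H_0-\phi(\hat r)\ge\eta\hat r$. Hence $\hat r(t_1)>T(v)$ at some finite time $t_1$.

Choose $\omega_0=\sqrt{2K_0}\,v_\cG$, which has kinetic energy $K_0$, and
\[
D=\epsilon I+\epsilon^{-1}Q^\top Q,\qquad Q=I-vv^\top M .
\]
Write $\theta-\theta_0=rv+y$, with $r=v^\top M(\theta-\theta_0)$ and $y=Q(\theta-\theta_0)$. By (iv), the trajectory stays in $\Pi_\beta$. So \eqref{diss} gives
\[
\int_0^\infty\big(\epsilon|\dot\theta|^2+\epsilon^{-1}|\dot y|^2\big)\,dt\le C
\]
uniformly in $\epsilon$. By Cauchy--Schwarz, both $\sup_{[0,t_1]}|y|$ and $\int_0^{t_1}\epsilon|\dot\theta|\,dt$ are $O(\sqrt\epsilon)$. Multiply \eqref{model} by $v^\top$ and use $Qv=0$:
\[
\ddot r+\phi'(r)=-\epsilon v^\top\dot\theta+v^\top[\nabla U(\theta_0+rv)-\nabla U(\theta)].
\]
The right side is $O(\sqrt\epsilon)$ in $L^1(0,t_1)$, and $r$ has the same initial data as $\hat r$. By Gronwall's inequality, $\theta(t_1)\to\theta_0+\hat r(t_1)v\notin\Pi_\beta$ as $\epsilon\to0$. This contradicts (iv). $\square$

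\subsection{Proof of Proposition \ref{prop}}\label{pfprop}

(a) Let $\cO=\theta^*+\tau(\inte\cP-\theta^*)$. It contains $\inte\cP$. It lies in $\inte\Pi_\pi$, because $\tau\pi/2+(\tau-1)\lambda=\pi$. For $\theta^*+s\in\partial\cP$, put $\phi(r)=U_p(\theta^*+rs)-U_p(\theta^*)$. Since $|s_e|<\pi$, for $0\le r\le1$ we have
\begin{multline*}
\phi'(1+r)-\phi'(1-r)\\
=2\sum_ea_es_e\sin(rs_e)\cos(\theta_e^*+s_e)\ge0 .
\end{multline*}
Integrate over $[0,\tau-1]$, noting that $\tau<2$, and use the convexity of $\phi$ on $[0,1]$:
\[
\phi(\tau)-\phi(1)\ge\phi(1)-\phi(2-\tau)\ge(\tau-1)\phi(1).
\]
So $\phi(\tau)\ge\tau E_{\min}(\theta^*)\ge E(\delta_0,\theta^*)$, and $\cO$ is a barrier.

(b) Up to an additive constant, $U_p(\theta)=\sum_ea_ew(\theta_e,\alpha_e)$. With this normalization, $H_0$ is the left side of \eqref{flow}. The function $w(\cdot,\alpha)$ has derivative $\sin(\cdot)-\sin\alpha$. It is nonnegative on $[-\pi+|\alpha|,\pi-|\alpha|]$ and at least $\Delta(\alpha)$ at both ends. Hence $\{|\theta_e|<\pi-|\alpha_e|\text{ for all }e\}$ is a barrier.

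On a tree, $p$ determines $f$, and the line angles are independent coordinates. A path from $\theta_0$ to $\partial\Pi_\pi$ with $U_p<H_0$ after its starting point rules out every barrier. If $|f_e|>a_e$, moving $\theta_e$ in the direction of $f_e$ gives such a path. Suppose instead that all $|f_e|\le a_e$ and $H_0>a_e\Delta(\alpha_e)$ for some $e$, say with $\alpha_e\ge0$. Move straight from $\theta_0$ to the point with line angles $\alpha$. Along this segment $U_p$ strictly decreases, by strict convexity. Then increase $\theta_e$ to $\pi$, keeping the other line angles fixed. Along this segment $U_p\le a_e\Delta(\alpha_e)<H_0$. This proves necessity.

Finally, \eqref{flow} does not involve the topology. Its solutions are therefore the flows that admit a barrier on a star with the same $a_e$, $x_e$ and $K_0$. If $\nE{\theta_0}\le\gamma_*$, this set is convex, by the equivalence of (i) and (iii). $\square$

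\subsection{Sharpness of $\gamma_*$}\label{pfsharp}

Let $\gamma\in(\gamma_*,\pi/2)$, so that \eqref{gamma} fails. By continuity there are $u_1\in(\pi-\gamma,\pi)$ and $u_2\in(0,\gamma)$ with $\rho_1>\rho_2>0$, where $\rho_e=\rho(\gamma,u_e)$. Then $w_e=w(\gamma,u_e)$ satisfies $w_1<0<w_2$. Take a path with two lines and
\[
x_1=x_2=\gamma,\qquad K_0=0,\qquad a_e=1/|w_e| .
\]
Consider the flows $f_e=a_e\sin u_e$, for which $\alpha_1=\pi-u_1$ and $\alpha_2=u_2$ lie in $(0,\gamma)$.

For $\alpha\in(0,\gamma)$ we have
\begin{gather*}
w(\gamma,\alpha)<w(\pi/2,\alpha)=\Delta(\alpha)/2,\\
w(\gamma,\pi-\alpha)=w(\gamma,\alpha)-\Delta(\alpha).
\end{gather*}
Hence $a_1\Delta(\alpha_1)<2<a_2\Delta(\alpha_2)$, and line 1 attains the minimum in \eqref{flow} for all nearby flows. By Proposition~\ref{prop}, a nearby flow admits a barrier exactly when
\[
\Gamma:=a_1w(\gamma,u_1)+a_2w(\gamma,u_2)\le0 ,
\]
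where now $u_e$ varies smoothly with $f_e=a_e\sin u_e$.

At the chosen point, $\Gamma=0$. The gradient of $\Gamma$ in $f$ has entries $u_e-\gamma\ne0$, and the Hessian is diagonal with entries $1/(a_e\cos u_e)$. The vector $\zeta=\big((u_1-\gamma)^{-1},-(u_2-\gamma)^{-1}\big)$ is orthogonal to the gradient, and
\[
\zeta^\top\nabla^2\Gamma\,\zeta=\sum_{e=1}^2\frac{\rho_e}{2a_ew_e}=\frac{\rho_2-\rho_1}2<0 .
\]
So $\Gamma(f\pm\epsilon\zeta)<0$ for small $\epsilon>0$. Shift both points by a sufficiently small positive multiple of $\nabla\Gamma(f)$. They still have $\Gamma<0$, while their midpoint has $\Gamma>0$. The flows are linear coordinates for $p$, so the set in (iii) is not convex. $\square$

\subsection{Proof of Theorem \ref{th3}}\label{pf3}

All constants here are absolute. By \eqref{units}, $\nE v\le\|v\|_L$. Since $\gamma_*<80^\circ$, both $\cos x_e$ and $\beta-|x_e|$ exceed $1/6$. Hence
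\[
\sum_ea_ev_e^2\le6\|v\|_L^2,\qquad \frac1{6\nE v}\le T(v)\le\frac{2\pi}{\nE v}.
\]
Moreover, $1/T(v)$ is the maximum of the linear functions $\pm v_e/(\beta\mp x_e)$, so it is $6$-Lipschitz in $\nE\cdot$.

Let $p_0=\nabla U(\theta_0)$ and $q=p-p_0$. Taylor's formula gives
\begin{align}
\Psi(s)&:=U(\theta_0+s)-U(\theta_0)-p_0^\top s\label{Psi}\\
&=\tfrac12\|s\|_L^2+\sum_ea_en_e(s_e),\nonumber
\end{align}
with $n_e(0)=0$ and $|n_e'(\xi)|\le\xi^2/2$. So $\Psi(s)\ge\|s\|_L^2/3$ if $\nE s\le1/6$. Also $\Psi(s)\le\frac12\sum_ea_es_e^2\le3\|s\|_L^2$ for all $s$. Put
\[
G(r,v)=\frac{\Psi(rv)-K_0}r-q^\top v=\sigma_v(r)-p^\top v
\]
and $\mu(v)=h(v)-p^\top v=\max_{0<r\le T(v)}G(r,v)$. By Theorem~\ref{th2}, $p\in\cC$ exactly when $\mu\ge0$. If $K_0=0$ and $\|v\|_L=1$, then $\mu(v)\ge G(1/6,v)\ge1/18-\|q\|_*$, which gives the inner ball.

\emph{The list.} Let $e$ attain the maximum in \eqref{units}, and let $z=\pm L^\dagger b_e$ with $q^\top z\ge0$. List
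\[
v^0=z+L^\dagger q/\|q\|_* ,
\]
omitting the second term if $q=0$. Then $|v^0_e|\ge1$, $\|v^0\|_L\le2$ and $q^\top v^0\ge\|q\|_*$. Hence
\begin{equation}\label{first}
\mu(v^0)\le24\pi-K_0/(2\pi)-\|q\|_* ,
\end{equation}
which gives the outer ball.

Next let $\eta=c_0\varepsilon$, with $c_0$ a small constant, and $k=\lceil\eta^{-2}\rceil$. For each set of at most $k$ lines, let $V$ be the span of $L^\dagger q$ and the vectors $L^\dagger b_e$ of those lines. List the nonzero points in the $\|\cdot\|_L$-unit ball of $V$ that lie on a grid of spacing $\eta/\sqrt{k+1}$ in orthonormal coordinates. Every point of the ball is within $\eta$ of a grid point in the ball. The list has $(|\cE|/\varepsilon)^{O(1/\varepsilon^2)}$ members.

If $\cC$ contains the $\varepsilon$-ball about $p$, apply (ii) to $p+\varepsilon Lv/\|v\|_L$ to obtain \eqref{test}. It remains to show that every $p\notin\cC$ fails the test. We may assume $\mu(v^0)\ge0$, so that $K_0\le C$ and $\|q\|_*\le C$ by \eqref{first}.

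\emph{A violating direction moves some line substantially.} Take $v$ with $\|v\|_L=1$ and $\mu(v)<0$. At $r=1/(6\nE v)$, the inequality $G(r,v)<0$ gives $r^2/3<K_0+r\|q\|_*$. So $r\le C$, that is, $\nE v\ge c_1$ for an absolute constant $c_1>0$.

\emph{It is close to a listed direction.} Start with $V=\operatorname{span}(L^\dagger q)$, and let $Pv$ be the $L$-orthogonal projection of $v$ on $V$. While some line has $|(v-Pv)_e|>\eta$, add $L^\dagger b_e$ to $V$. This vector has norm at most one, and its $L$-inner product with $v-Pv$ is $(v-Pv)_e$. So each step raises $\|Pv\|_L^2\le1$ by more than $\eta^2$, and there are at most $k$ steps. At the end, $q^\top Pv=q^\top v$. A grid point $v'$ near $Pv$ therefore satisfies
\[
\|v'\|_L\le1,\quad \nE{v'-v}\le2\eta,\quad |q^\top(v'-v)|\le C\eta .
\]
For $4\eta\le c_1$ we have $\nE{v'}\ge c_1/2$, so $v'$ is listed. Also $T(v)$ and $T(v')$ lie in $[1/6,C]$, and $|T(v)-T(v')|\le C\eta$.

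\emph{The listed direction fails.} Let $0<r\le T(v')$. The quadratic part of $\Psi(rv')$ is at most that of $\Psi(rv)$, so
\[
G(r,v')-G(r,v)\le\eta r^2\sum_ea_e(v_e^2+v_e'^2)+C\eta\le C\eta .
\]
For $r\ge T(v)$, \eqref{id2} and $w(x,u)\le(u-x)^2/2$ give $\partial_rG(r,v)\le36K_0+3\le C$. Therefore $G(r,v)\le\mu(v)+C\eta$ on all of $(0,T(v')]$. It follows that $\mu(v')\le Cc_0\varepsilon$. Since $\|v'\|_L\ge c_1/2$, test \eqref{test} fails at $v'$ if $c_0$ is small enough. $\square$

\subsection{Proofs of the corollaries}\label{pfcor}

\emph{Corollary \ref{cor1}.} Sion's theorem \cite{Sion} states that $\min_X\sup_YF=\sup_Y\min_XF$ if $X$ is compact and convex, $Y$ is convex, and $F$ is continuous, quasiconvex on $X$ and quasiconcave on $Y$. For fixed $v$, the slope $\sigma_v(r)$ is affine in $a$. It is quasiconcave in $r\in(0,T(v)]$ by Lemma~\ref{lem3}. So $\min_ah(v)=\sup_r\min_a\sigma_v(r)$. The supremum is attained, because all these slopes increase while the ray is in $\cP$. The inner minimum separates over the lines. Now apply Theorem~\ref{th2}(ii). $\square$

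\emph{Corollary \ref{cor2}.} Let $q=p-p_0$ and $s=\theta-\theta_0$. With $\Psi$ as in \eqref{Psi}, put $W=\frac12\sum_\cG m_k\omega_k^2+\Psi(s)$. Since $K_0=0$, each $\sigma_v$ starts from $p_0^\top v$ and increases within $\cS$. So $\Psi(s)\ge0$ for $\theta\in\overline{\cS}$. Along the trajectory,
\[
\dot W=-\dot\theta^\top D\dot\theta+\chi\,q^\top\dot\theta .
\]
Hence $0\le W(t)\le\chi(t)\int_0^t|q^\top\dot\theta|$ while $\theta\in\overline\cS$, and $Y=W/\chi-q^\top s$ tends to $0$ as $t\downarrow0$. Also
\[
\dot Y=-\dot\theta^\top D\dot\theta/\chi-\dot\chi W/\chi^2\le0 ,
\]
so $Y<0$ once the state has moved. At a first visit to $\partial\cS$ we would have $Y\ge\Psi(s)-q^\top s=U_p(\theta)-H_0\ge0$, a contradiction. Once $\chi=1$, we have $Y=H-H_0$, and the proofs of Lemma~\ref{lem1} and Theorem~\ref{th1}(b) apply unchanged. $\square$

\end{document}
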